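\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\BC}{\mathbb C}
\newcommand{\BR}{\mathbb R}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\newcommand{\I}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Phase Retrieval in Dynamical Sampling\\ via One Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \noindent
  Beinert and Hasannasab showed that phaseless samples along a dynamical
  frame, supplemented by interference samples, determine almost every
  signal up to global phase, and every signal if the frame has full spark
  and is long enough. We give a simpler proof in which no phase is
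  computed. The samples provide the coefficients of a homogeneous linear
  system, and a count of lines in $\BC^2$ shows that its only solutions
  are the multiples of the signal. This single argument covers all three
  of their recovery theorems and lowers the frame length required in the
  last one.
\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal when only the moduli of some linear
measurements are available; for frames, the question goes back to
\cite{BCE06}. In dynamical sampling \cite{ACMT17}, the measurements arise
from observing an evolving signal at successive times. For real signals,
the combination of the two problems is governed by the complement property
\cite{AKT20,Raj26}. Complex signals have been treated by Beinert and
Hasannasab, first by polarization \cite{BH21} and then, under spectral
assumptions, by exponential sums \cite{BH21b}. This note concerns the first
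of these papers.

Let $\bm A\in\BC^{d\times d}$ and $\bm\phi\in\BC^d$ be known, and write
$\bm\phi_\ell:=\bm A^\ell\bm\phi$ for $\ell=0,\dots,L-1$. Fix an integer
$J\ge0$ and $\alpha_1,\alpha_2\in\BR$ with
$\alpha_1-\alpha_2\notin\pi\BZ$. The signal $\bm x\in\BC^d$ is observed
through
\begin{equation}\label{eq:samples}
  |\ip{\bm x}{\bm\phi_\ell}|
  \qquad\text{and}\qquad
  |\ip{\bm x}{\bm\phi_\ell+\e^{\I\alpha_k}\bm\phi_n}|
  \quad(0<n-\ell\le J+1,\ k=1,2),
\end{equation}
where the indices $\ell$ and $n$ always range over $\{0,\dots,L-1\}$. The
main result of \cite{BH21} says that, for $J=0$, these samples determine
almost every $\bm x$ up to global phase if the $\bm\phi_\ell$ form a frame,
and every $\bm x$ if this frame has full spark and $L\ge d^2/4+d/2$. A
third theorem covers general $J$.

The proofs in \cite{BH21}, which are the only ones known to us, follow the
phase propagation method of Alexeev, Bandeira, Fickus and Mixon
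\cite{ABFM14}. Relative phases are extracted from a trigonometric system
and passed along a block of non-zero frame coefficients, after which a
frame or subframe is inverted. To guarantee a long enough block, each of
the two full-spark theorems identifies a worst-case arrangement of the
zeros and then maximizes over their number.

Our proof needs no relative phases, no choice of a block or subframe, and
no extremal arrangement. We write down one linear system, of the same form
for all signals, and determine its kernel. Two ideas are borrowed. The
trade-off between the number of zeros and the number of further
coefficients needed, which produces the term $d^2/4$, is that of
\cite{BH21}. Linear systems of our type were proposed for phase retrieval
by Kornprobst, Paulus, Knapp and Eibert \cite[(17)--(18)]{KPKE20}, who give
a necessary condition for the kernel to be one-dimensional. Related
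linearizations occur in vectorial phase retrieval \cite{RDN13} and blind
channel identification \cite{XLTK95}. Our contribution is the direct kernel
computation, which replaces the three proofs in \cite{BH21}. It relies on
none of the cited results.

Section~\ref{sec:prelim} contains a polarization identity and the
definitions, and Section~\ref{sec:main} proves the recovery theorems.
Section~\ref{sec:length}, which is not needed for the proof, adds two
examples on the length of the frame.

\section{Preliminaries}\label{sec:prelim}

\subsection{Polarization}

The following is a closed form of the two-angle polarization in
\cite{Bei17,BH21}. It also holds when $z_1$ or $z_2$ vanishes.

\begin{lemma}[Polarization]\label{lem:pol}
  Let $\alpha_1-\alpha_2\notin\pi\BZ$ and $w_k:=\e^{-\I\alpha_k}$. For all
  $z_1,z_2\in\BC$, we have
  \[
    \bar z_1z_2=\frac{w_1r_1-w_2r_2}{w_1^2-w_2^2}
    \qquad\text{with}\qquad
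    r_k:=|z_1+w_kz_2|^2-|z_1|^2-|z_2|^2.
  \]
\end{lemma}

\begin{proof}
  Expanding the square gives $w_kr_k=w_k^2\,\bar z_1z_2+z_1\bar z_2$ for
  $k=1,2$. Subtract these equations and note that $w_1^2\ne w_2^2$.
\end{proof}

\subsection{Frames}

Inner products are linear in the first argument. A family
$\{\bm\phi_\ell\}_{\ell=0}^{L-1}$ is a \emph{frame} if it spans $\BC^d$,
that is, if no non-zero vector is orthogonal to all of its members. A frame
has \emph{full spark} if any $d$ members span $\BC^d$, that is, if each
non-zero vector is orthogonal to at most $d-1$ members.

\section{Phase Retrieval in Dynamical Sampling}\label{sec:main}

Put $a_\ell:=\ip{\bm x}{\bm\phi_\ell}$. The samples \eqref{eq:samples} are
$|a_\ell|$ and $|a_\ell+w_ka_n|$. By Lemma~\ref{lem:pol} and conjugation,
they give us all coefficients of the linear system
\begin{equation}\label{eq:system}
  |a_\ell|^2\,\ip{\bm y}{\bm\phi_n}
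  =\bar a_\ell a_n\,\ip{\bm y}{\bm\phi_\ell}
  \qquad(0<|n-\ell|\le J+1)
\end{equation}
in the unknown $\bm y\in\BC^d$. Every multiple of $\bm x$ is a solution.

\begin{theorem}[Linear recovery]\label{thm:main}
  Let $\{\bm\phi_\ell\}_{\ell=0}^{L-1}$ be a frame for $\BC^d$, and let
  $\bm x\ne\bm0$. Assume that
  \begin{enumerate}
  \item[\textup{(i)}] no coefficient $a_\ell$ vanishes, or
  \item[\textup{(ii)}] the frame has full spark and
    $L>d-1+\frac{(d-1)^2}{4(J+1)}$.
  \end{enumerate}
  Then every solution of \eqref{eq:system} is a multiple of $\bm x$.
\end{theorem}

\begin{proof}
  Suppose that a solution $\bm y$ is not a multiple of $\bm x$, and
  consider the points
  \[
    \bm p_\ell:=\bigl(\ip{\bm x}{\bm\phi_\ell},\,
    \ip{\bm y}{\bm\phi_\ell}\bigr)\in\BC^2,
  \]
  counted with multiplicity. The equations \eqref{eq:system} for $(\ell,n)$
  and $(n,\ell)$ read
  $\bar a_\ell\det(\bm p_\ell,\bm p_n)=\bar a_n\det(\bm p_\ell,\bm p_n)=0$.
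  Since the determinant also vanishes if $a_\ell=a_n=0$, we have
  \begin{equation}\label{eq:det}
    \det(\bm p_\ell,\bm p_n)=0\qquad(|n-\ell|\le J+1).
  \end{equation}

  Let $m$ of the points be zero, and let the others span $t+1$ different
  lines through the origin; here $t\ge0$ because $\bm x\ne\bm0$. As we go
  through the non-zero points in order, the line changes at least $t$
  times. By \eqref{eq:det}, we skip at least $J+1$ zeros at each change.
  Hence $t\le m/(J+1)$.

  A line $\{(u,v):\mu u+\nu v=0\}$ contains $\bm p_\ell$ exactly if
  $\bm\phi_\ell$ is orthogonal to the non-zero vector $\mu\bm x+\nu\bm y$.
  In case (i), we have $t=m=0$, so one line contains all points, which is
  impossible for a frame. In case (ii), each line contains at most $d-1$
  points, including the $m$ zeros. Thus $m\le d-1$ and
  \[
    L\;\le\;d-1+t\,(d-1-m)
    \;\le\;d-1+\frac{m\,(d-1-m)}{J+1}
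    \;\le\;d-1+\frac{(d-1)^2}{4(J+1)},
  \]
  which contradicts the assumption on $L$.
\end{proof}

The three recovery theorems of \cite[Section~5]{BH21} are special cases.

\begin{corollary}[Phase retrieval, \cite{BH21}]\label{cor:BH}
  Let $\{\bm A^\ell\bm\phi\}_{\ell=0}^{L-1}$ be a frame for $\BC^d$, and
  let $\alpha_1-\alpha_2\notin\pi\BZ$. From the samples \eqref{eq:samples},
  one can recover up to global phase
  \begin{enumerate}
  \item[\textup{(a)}] almost every $\bm x\in\BC^d$, already for $J=0$;
  \item[\textup{(b)}] every $\bm x\in\BC^d$, already for $J=0$, if the
    frame has full spark and $L\ge\frac{d^2}4+\frac d2$;
  \item[\textup{(c)}] every $\bm x\in\BC^d$ if the frame has full spark and
    $L\ge\frac{(d+1)^2}{4(J+1)}+d$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  If all $|a_\ell|$ vanish, then $\bm x=\bm0$. Otherwise, take any non-zero
  solution $\bm y$ of \eqref{eq:system} and scale it so that
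  $\sum_\ell|\ip{\bm y}{\bm\phi_\ell}|^2=\sum_\ell|a_\ell|^2$. Whenever
  Theorem~\ref{thm:main} applies, the result is $\bm x$ up to global phase.

  For (a), we first discard any zero frame vectors, which can only occur at
  the end of the sequence. Then (i) holds outside finitely many
  hyperplanes. The bound in (b) implies (ii) because
  $d-1+\frac{(d-1)^2}4=\frac{d^2}4+\frac d2-\frac34$, and the bound in (c)
  implies (ii) term by term.
\end{proof}

Condition (ii) is weaker than the one in (c). Moreover, the version of (c)
in \cite{BH21} also lists interference samples with $n\ge L$, which we have
not used.

\begin{remark}[Real signals]
  For real $z_1,z_2$ and $\alpha\in\{-1,1\}$, Lemma~\ref{lem:pol} may be
  replaced by $2\alpha z_1z_2=|z_1+\alpha z_2|^2-z_1^2-z_2^2$. The proofs
  above hold verbatim over $\BR$, so one interference sample per pair
  suffices for recovery up to sign. This includes the real corollary in
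  \cite{BH21}.
\end{remark}

\begin{remark}[Stability]
  Let $d\ge2$, assume (i) or (ii), and write \eqref{eq:system} as
  $\bm M\bm y=\bm0$. The matrix $\bm M$ depends linearly on the squared
  samples. If only $\bm M+\bm E$ is known, choose a unit vector $\bm y$
  minimizing $\|(\bm M+\bm E)\bm y\|$. Comparison with $\bm x/\|\bm x\|$
  shows that the minimum is at most $\|\bm E\|$, so
  $\|\bm M\bm y\|\le2\|\bm E\|$. Since $\ker\bm M=\BC\bm x$, the distance
  from $\bm y$ to $\BC\bm x$ is at most $2\|\bm E\|/\sigma$, where $\sigma$
  is the smallest non-zero singular value of $\bm M$.
\end{remark}

\section{Length of Full-Spark Frames}\label{sec:length}

Let $J=0$. Like the proofs in \cite{BH21}, Theorem~\ref{thm:main} does not
use that the frame is generated by a matrix. In this generality, its bound
cannot be lowered.

\begin{example}[Sharpness]
  Let $d\ge3$ and $m:=\lfloor(d-1)/2\rfloor$, and choose distinct
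  unimodular numbers $\omega_0,\dots,\omega_m$. Form a sequence in $\BC^2$
  from $m+1$ blocks separated by single zeros, where the $j$th block
  consists of $d-1-m$ copies of $(1,\omega_j)$. Its length
  $L=(m+1)(d-m)-1$ is the largest integer below $d^2/4+d/2$.

  Extend each term by $d-2$ further coordinates to a vector
  $\bm\phi_\ell\in\BC^d$. Any $d$ terms of the sequence span $\BC^2$, so
  each $d\times d$ minor of $[\bm\phi_0|\dots|\bm\phi_{L-1}]$ is a non-zero
  polynomial in the new coordinates. A generic choice therefore gives a
  full-spark frame. No sample in \eqref{eq:samples} involves two different
  blocks, so the first two standard basis vectors have the same samples.
\end{example}

For particular dynamical frames, however, the system \eqref{eq:system}
succeeds much earlier. The next example is close to the result of Bodmann
and Hammen \cite{BoH14}, who recover polynomials from $6d-3$ magnitude and
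interference samples at roots of unity.

\begin{example}[Harmonic frames]
  Let $d\ge2$, $L\ge2d-2$ and $q:=\e^{-2\pi\I/L}$. Take
  $\bm A:=\operatorname{diag}(1,\bar q,\dots,\bar q^{\,d-1})$ and
  $\bm\phi:=(1,\dots,1)^{\mathrm T}$. Then
  $\bm p_\ell=(P(q^\ell),Q(q^\ell))$, where $P$ and $Q$ are the polynomials
  with coefficient vectors $\bm x$ and $\bm y$.

  Suppose that \eqref{eq:det} holds for linearly independent $P$ and $Q$. A
  change of basis in their span preserves \eqref{eq:det}, so we may take
  them monic of degrees $i<j\le d-1$. The polynomial
  $P(z)Q(qz)-P(qz)Q(z)$ then has the non-zero leading term
  $(q^j-q^i)z^{i+j}$ with $i+j\le2d-3<L$. But it vanishes at the $L$ points
  $0,1,q,\dots,q^{L-2}$, a contradiction. Hence \eqref{eq:system} recovers
  every non-zero signal.

  Phase propagation within one block does not suffice here. For $d=5$,
  $L=8$ and $P(z)=(z-q^2)(z-q^5)$, a block together with the zeros accounts
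  for only four coefficients.
\end{example}

We do not know whether a length linear in $d$ suffices for every full-spark
dynamical frame.

\end{document}
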